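# THE MIN-MAX ROUND COMPLEXITY OF FEDERATED NON-CONVEX OPTIMIZATION WITH INTERMITTENT COMMUNICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the number of communication rounds needed to find a stationary point of a non-convex objective when each client makes $T$ stochastic gradient calls per round. For smooth losses with bounded gradient noise and bounded second-order heterogeneity, we determine this number up to numerical constants. The lower bound covers all randomized algorithms and needs only polylogarithmic dimension. It shows that $T$ local calls save at most a factor of order $\sqrt T$ over gradient descent, as long as $T$ exceeds neither the local sample size nor the squared noise-to-accuracy ratio. Hence the corresponding term in known private and non-private rates is necessary. We also determine the complexity when fresh clients are sampled in every round and $T\ge2$. Finally, for Lipschitz losses and sufficiently large local datasets, we give a differentially private method that is round-optimal in moderate dimension. In larger dimensions, until noisy local steps stop helping, its overhead is optimal up to logarithms among methods whose local steps use clipped sums with the same Gaussian noise multiplier.

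## 1 INTRODUCTION

Suppose that $M$ clients, each with $n$ records, want to solve

$$\min_{x\in\mathbb R^d}F(x):=\frac1M\sum_{m=1}^MF_m(x),\qquad F_m(x):=\frac1n\sum_{i=1}^nf(x;z_i^m),\tag{1.1}$$

where $f$ is smooth and non-convex. They must output $\widehat x$ with $\mathbb E\|\nabla F(\widehat x)\|^2\le\alpha^2$. We work in the **intermittent communication** (IC) setting: there are $R$ rounds, and each client makes $T$ sequential gradient calls in a round.

Let $L$ be the smoothness, $D_F$ the initial optimality gap, and $\tau$ the **second-order heterogeneity**. The best known local update methods for (1.1) have squared-gradient bounds that contain

$$\frac{D_F\tau}{R}+\frac{D_FL}{R\sqrt T}.\tag{1.2}$$

This is true of the non-private method of Patel et al. (2022). It is also true of the methods with **record-level differential privacy** (DP) of Murata & Suzuki (2023) and Anonymous (2024). The last paper introduces the shuffled-model method CE-PSGM and leaves its optimality open.

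The second term of (1.2) decides how much communication local computation can save. The lower bound of Patel et al. (2022) has $T$ in place of $\sqrt T$. The gap leaves room for a much faster method, since in the methods above only one client takes local steps in a round.

To say something about the private methods, a lower bound must meet two further requirements. First, **every record's loss** must be smooth and Lipschitz, because these methods use both properties to bound sensitivity. Second, the **dimension must be small**, since otherwise their privacy terms swamp (1.2). We prove a lower bound that meets both requirements, together with a matching upper bound.

Table 1: Rounds needed with streaming data ($n=\infty$) and unrestricted first-order heterogeneity, ignoring constants. Here $S=D_FL/\alpha^2$, $V=1+\sigma^2/\alpha^2$ for noise level $\sigma$, and $U=1+(S\sqrt V+V)/(MT)$.

| Result | Rounds | Scope |
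|---|---|---|
| Upper bound, mini-batch variance reduction | $S+U$ | Mean-squared smoothness |
| Upper bound, CE-LSGD (Patel et al., 2022) | $\frac{S\tau}{L}+\frac{S}{\sqrt T}+U$ | Mean-squared smoothness |
| Lower bound (Patel et al., 2022) | $\frac{S\tau}{L}+\frac ST+U$ | Zero-respecting algorithms, mean-squared smoothness, polynomial dimension |
| **Upper and lower bound, Theorem 4.1** | $\frac{S\tau}{L}+\frac{S\sqrt{\min\{T,V\}}}{T}+U$ | All randomized algorithms, per-record or mean-squared smoothness, polylogarithmic dimension |

**Related work.** Woodworth et al. (2021) determined the complexity of homogeneous convex IC optimization up to logarithms, and Novoselov et al. (2026) study convex problems under interpolation. For non-convex problems on one machine, Carmon et al. (2020) use a chain of hidden directions. Arjevani et al. (2023) slow progress along this chain by revealing each direction only on rare samples. Their instances are smooth in mean square, but individual samples can be much less smooth. They also need high dimension, which Arora et al. (2023) and Lowy et al. (2023) identify as an obstacle to using them under privacy.

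Vavasis (1993) and Bubeck & Mikulincer (2020) study stationary points in low dimension. Tovmasyan et al. (2026) give time lower bounds for parallel variance reduction. Menart & Nikolov (2025) show a $\sqrt d$ overhead for private gradient oracles in convex optimization, the closest precedent for Theorem 4.3(i). Our subject is the federated problem, and we claim no priority for single-machine special cases.

**Contributions.**

- We determine the round complexity of (1.1) up to numerical constants, for finite and streaming data, in every dimension above a polylogarithmic threshold (Theorem 4.1). In particular, the second term of (1.2) is necessary whenever $T\le\min\{n,V\}$, even if all clients have the same objective.
- We do the same for partial participation with fresh clients and $T\ge2$ (Theorem 4.2). Here we also improve the upper bound of Patel et al. (2022), by removing its terms that mix client noise with record noise.
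- For Lipschitz losses and large enough $n$, we give a DP method whose extra cost is about $S\sqrt d/T$ rounds at fixed privacy parameters. We prove a nearly matching bound for methods with clipped Gaussian local steps, a class that includes CE-PSGM, for $d$ up to about $T^2$ (Theorem 4.3).

**Notation.** The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide numerical constants only. Norms are Euclidean or operator norms, and $[n]=\{1,\dots,n\}$. The letter $C$ denotes a sufficiently large numerical constant.

## 2 PRELIMINARIES

**Assumption 2.1.** Every $f(\cdot;z)$ is $L$-smooth, and $F(0)-\inf F\le D_F$.

**Assumption 2.2.** For every client $m$, record $z$ of that client and point $x$, we have $\|\nabla f(x;z)-\nabla F_m(x)\|\le\sigma$.

**Assumption 2.3.** Every $F_m-F$ is $\tau$-smooth, where $\tau\le2L$. Also $\|\nabla F_m-\nabla F\|\le\zeta$ everywhere, where $\zeta=\infty$ is allowed.

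**Definition 2.4 (IC algorithm).** In a *call*, a client chooses one of its records $z$ and a point $x$, and receives $f(x;z)$ and $\nabla f(x;z)$. Each client makes $T$ calls per round. The calls *visible* to a given call are all calls of earlier rounds and the same client's earlier calls in the current round. A call may depend arbitrarily on visible answers and shared randomness. All calls are visible to the output.

Thus message sizes are unrestricted. We write $R^\star$ for the least $R\ge1$ such that some IC algorithm achieves $\mathbb E\|\nabla F(\widehat x)\|^2\le\alpha^2$ on every instance satisfying the assumptions.

In the *streaming* case $n=\infty$, the records of client $m$ are i.i.d. and $F_m$ is their expected loss. In *partial participation*, data are streaming, each round has $M$ new clients drawn i.i.d. from a population, and $F=\mathbb E_mF_m$.

**Definition 2.5 (DP; Dwork et al., 2006).** A protocol is $(\epsilon,\delta)$-DP if its full message transcript $\Pi$ satisfies $\mathbb P[\Pi(D)\in O]\le e^\epsilon\,\mathbb P[\Pi(D')\in O]+\delta$ for all events $O$ and all datasets $D,D'$ that differ in one record.

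This guarantee trusts neither the server nor the other clients, and it is preserved if messages are shuffled.

**Definition 2.6 (Noisy local steps).** An IC algorithm has *$\mu$-noisy local steps* if a client's calls depend on the current round's answers only through noisy batch sums. To form such a sum, the client fixes a batch of calls and a rule that maps the answers for each record to a vector of norm at most one. It then observes the sum of these vectors plus $N(0,\mu^2\mathbf I)$. Each call belongs to at most one batch. Answers from earlier rounds may be used without restriction.

After rescaling by the clipping threshold, the local steps of CE-PSGM have this form.

## 3 METHODS

Our algorithm has the two-level structure of Murata & Suzuki (2021) and Patel et al. (2022). It uses the normalized steps of Fang et al. (2018) and a binary-tree estimator in the style of Asi et al. (2021) and Arora et al. (2023). We choose the batch size at each scale from the variance at that scale. Put $a=\alpha/17$.

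**Samplers.** A *sampler* for a function $\Phi$, with profile $\omega$, takes points with $\|x-y\|\le r$ and a positive integer $b\ge\omega(r)/a^2$. It spends $b$ units of work. It returns an unbiased estimate of $\nabla\Phi(x)-\nabla\Phi(y)$ with variance at most $\omega(r)/b$. We use two samplers.

- *Local, for $F_m$.* One unit evaluates a random record at both points, which costs two calls. If $b\ge n$, the exact difference is computed instead. The profile is $\min\{4\sigma^2,na^2,L^2r^2\}$.
- *Global, for $F$.* One unit evaluates $T$ random records of every client at both points, which costs two rounds. If $bT\ge n$, the exact difference is computed instead. The profile is $\min\{4\sigma^2,Mna^2,L^2r^2\}/(MT)$.

In both cases, if the middle entry attains the minimum, the condition on $b$ forces exact computation.

**Tracking.** Consider an adaptively generated path $y_0,\dots,y_{K-1}$ with steps of length at most $\eta$. Define

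$$\omega_j=\omega(2^j\eta),\qquad A=\sum_{j\ge0:\,2^j<K}2^{-j/2}\sqrt{\omega_j},\qquad b_j=1+\big\lfloor A2^{j/2}\sqrt{\omega_j}/a^2\big\rfloor.\tag{3.1}$$

The *tracker* with horizon $K$ and step $\eta$ sets $e_0=0$. For $t\ge1$, let $2^j$ be the largest power of two dividing $t$. Then $e_t$ is $e_{t-2^j}$ plus the sampler's estimate for the pair $(y_t,y_{t-2^j})$, computed with $b_j$ units.

---

**Algorithm 1** Multi-scale local update method

**input** Step size $\eta=a/L$, local steps $K$, phases $P=\lceil D_FL/(a^2K)\rceil$

1. Set $x_0=0$. **All clients** form an unbiased estimate $g$ of $\nabla F(0)$ with variance at most $a^2$.
2. **For** $p=0,\dots,P-1$:
   - **All clients** advance the global tracker, with horizon $P$ and step $K\eta$, along $x_0,\dots,x_p$. Call its value $E_p$.
   - **One client** sets $x_{p,0}=x_p$ and starts a local tracker with horizon $K$ and step $\eta$.
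   - **For** $t=0,\dots,K-1$, that client computes the local tracker's value $e_t$ and sets
   $$g_{p,t}=g+E_p+e_t,\qquad x_{p,t+1}=x_{p,t}-\eta\,g_{p,t}/\|g_{p,t}\|\quad(0/0:=0).$$
   - Set $x_{p+1}=x_{p,K}$.

**output** A uniformly random $x_{p,t}$ among those for which $\|g_{p,t}\|$ is at most twice the average of these norms.

---

We take $K$ to be the largest integer $K\le\lceil\min\{L/\tau,D_FL/a^2\}\rceil$ for which the local tracker uses at most $T$ calls. The choice $K=1$ uses none.

**The hard instance.** The lower bound hides a sequence of short random *keys*, which must be found in order. Every record gives a noisy hint for the next key, and many records are needed to decode it. The objective is a smoothed decision tree that checks how many keys the query point has reached. As in Savitch's (1970) recursion, the two halves of the key sequence reuse the same coordinates. This keeps the dimension polylogarithmic.

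## 4 MAIN RESULTS

Let $S=D_FL/\alpha^2$ and $V=1+\sigma^2/\alpha^2$. Put $B_{\rm loc}=\min\{T,n,V\}$ and $B_{\rm all}=\min\{Mn,V\}$, and define

$$\mathcal R=1+\underbrace{\frac{D_F\tau}{\alpha^2}}_{\text{heterogeneity}}+\underbrace{\frac{S\sqrt{B_{\rm loc}}}{T}}_{\text{local noise}}+\underbrace{\frac{S\sqrt{B_{\rm all}}+B_{\rm all}}{MT}}_{\text{total work}}.$$

Let $\mathcal N=MTSVn$, where the factor $n$ is omitted if $n=\infty$.

**Theorem 4.1 (Full participation).** Suppose Assumptions 2.1–2.3 hold, $S\ge C$ and $d\ge C\log^2\mathcal N$. If $M\ge2$ and $\zeta\ge C\alpha$, then

$$R^\star\asymp\mathcal R.$$

If $M=1$ or $\zeta\le\alpha/C$, the same holds with the heterogeneity term deleted.

The upper bound holds in every dimension. It uses only the mean-square versions of per-record smoothness and Assumption 2.2, so the complexity is the same under these weaker assumptions.

When $T\le\min\{n,V\}$, the local noise term is $S/\sqrt T$, which is the second term of (1.2). It does not decrease with $M$, so running local steps on all clients cannot improve it. The theorem also shows that first-order heterogeneity has a threshold effect: the bound $\zeta$ is of no use until it is of the order of the target accuracy.

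**Theorem 4.2 (Partial participation).** Suppose Assumptions 2.1–2.3 hold, $T\ge2$, $S\ge C$, $C\alpha\le\zeta<\infty$ and $d\ge C\log^2(\mathcal N\zeta/\alpha)$. Under partial participation,

$$R^\star\asymp\mathcal R+\frac{D_F\tau\zeta}{M\alpha^3}+\frac{\zeta^2}{M\alpha^2}.$$

The corresponding upper bound of Patel et al. (2022) also contains $D_F(\sigma\tau+L\zeta)/(M\sqrt T\alpha^3)$. Client noise and record noise level off at different distances, $\zeta/\tau$ and $\sigma/L$. The allocation (3.1) treats these two scales separately, which removes the mixed terms.

For privacy, suppose that every $f(\cdot;z)$ is also $G$-Lipschitz, and put $\sigma=\zeta=2G$.

**Theorem 4.3 (Private optimization).** Suppose Assumptions 2.1–2.3 hold with $G$-Lipschitz losses and full participation. Let $M\ge2$, $S\ge C$, $V\le n<\infty$, $d\ge C\log^2\mathcal N$ and $C\alpha\log^3S\le G\le D_FL/\alpha$.

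(i) Every IC algorithm needs $R\gtrsim\mathcal R$ rounds. Every IC algorithm with $\mu$-noisy local steps needs

$$R\gtrsim\mathcal R+S\min\Big\{1,\frac{\mu\sqrt{d/\log S}}{T}\Big\}.$$

(ii) Let $0<\epsilon\le1$, $0<\delta\le1/e$ and $\mu^2=60\log(1/\delta)/\epsilon$. Define

$$\mathcal R_{\rm DP}=\mathcal R+\frac{S\mu\sqrt d\,\log^{3/2}S}{T}.$$

If $n\ge C\sqrt{dT\mathcal R_{\rm DP}\log(1/\delta)}/\epsilon$, then a variant of Algorithm 1 with $\mu$-noisy local steps is $(\epsilon,\delta)$-DP and reaches accuracy $\alpha$ in $O(\mathcal R_{\rm DP})$ rounds.

Under these hypotheses there are three regimes.

- If $\mu^2d\log^3S\le\min\{T,V\}$, the private method is optimal up to constants among all IC algorithms, private or not.
- If $\mu^2d\le T^2$, it is optimal up to a factor $\log^2S$ among algorithms with $\mu$-noisy local steps.
- If $\mu^2d\ge T^2\log S$, such algorithms need order $S$ rounds, as many as gradient descent.

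For comparison, the bounds of Anonymous (2024) contain $D_FL/(RK)+D_FL\sqrt d/(R\sqrt{K\epsilon}\,b)$ with $Kb=T$. At best, this gives $S(d/(\epsilon T^2))^{1/3}$ rounds. Theorem 4.3 improves the exponent to $1/2$, up to logarithms. On the other hand, their shuffler lowers the amount of data each client needs, which we do not try to optimize.

## 5 CONCLUSION AND FUTURE WORK

We determined the round complexity of smooth non-convex optimization in the IC oracle model, in all but very small dimensions. This shows when the two terms of (1.2) are necessary for private and non-private methods.

Our results do not decide whether the sample-size term $(dD_FLG)^{2/3}/(Mn\epsilon)^{4/3}$ of CE-PSGM is optimal. They also do not decide whether a private algorithm outside Definition 2.6 can avoid the $\sqrt d/T$ overhead.

## A APPENDIX

### A.1 PROOF OF THE UPPER BOUNDS

**Lemma A.1.** The tracker satisfies $\mathbb E\|e_t-\nabla\Phi(y_t)+\nabla\Phi(y_0)\|^2\le a^2$ for all $t<K$, and it spends at most $K(2+A^2/a^2)$ units. If $\sqrt{\omega(r)}=\min\{s,\lambda r\}$, then $A^2\le49\lambda\eta\min\{s,\lambda\eta K\}$.

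*Proof.* Since $A\ge2^{-j/2}\sqrt{\omega_j}$, we have $b_j\ge\omega_j/a^2$, as the sampler requires. The error of $e_t$ is a sum of martingale differences, at most one for each $j$. Its variance is at most $\sum_j\omega_j/b_j\le a^2$. Scale $j$ is used at most $K2^{-j}$ times, which gives the cost.

For the last claim, put $s'=\min\{s,\lambda\eta K\}$. The terms of $A$ are $\min\{s'2^{-j/2},\lambda\eta2^{j/2}\}\le\sqrt{s'\lambda\eta}$. They split into two geometric sequences, so $A\le2\sqrt{s'\lambda\eta}/(1-2^{-1/2})\le7\sqrt{s'\lambda\eta}$. □

*Proof of the upper bound in Theorem 4.1.*

**Accuracy.** Let $\xi_{p,t}=\|g_{p,t}-\nabla F(x_{p,t})\|$. Each of $g$, $E_p$ and $e_t$ has root-mean-square error at most $a$. Tracking $F_m$ in place of $F$ adds at most $\tau(K-1)\eta\le a$. Hence $\mathbb E\xi_{p,t}^2\le16a^2$.

Smoothness gives

$$F(x_{p,t+1})\le F(x_{p,t})-\eta\|g_{p,t}\|+\eta\xi_{p,t}+L\eta^2/2.$$

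Let $\bar g$ and $\bar\xi$ be the averages of $\|g_{p,t}\|$ and $\xi_{p,t}$. Summing and using $PK\eta\ge D_F/a$ gives $\bar g\le3a/2+\bar\xi$. At least half of the iterates are eligible for output. Therefore

$$\big(\mathbb E\|\nabla F(\widehat x)\|^2\big)^{1/2}\le2(3a/2+4a)+4\sqrt2\,a\le17a=\alpha.$$

**Rounds.** By Lemma A.1, the local tracker uses $O(K\min\{\sqrt n,\sqrt V,K\})$ calls. This is at most $T$ when $K$ is below a small constant times $T/\sqrt{B_{\rm loc}}$. So $K\gtrsim\min\{T/\sqrt{B_{\rm loc}},L/\tau,S\}$, and

$$P\lesssim1+\frac{D_F\tau}{\alpha^2}+\frac{S\sqrt{B_{\rm loc}}}T,\qquad PK\lesssim S.$$

The local phases take $P$ rounds. For the global tracker, Lemma A.1 gives $A^2/a^2\lesssim K\sqrt{B_{\rm all}}/(MT)$. It therefore takes $O(P+S\sqrt{B_{\rm all}}/(MT))$ rounds. Computing $g$, by sampling or exactly, takes $O(1+B_{\rm all}/(MT))$ rounds. The total is $O(\mathcal R)$.

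If $M=1$ or $\zeta\le a/2$, tracking $F_m$ adds error at most $a$ at any distance. We then omit $L/\tau$ from the definition of $K$, which removes the heterogeneity term. □

*Proof of the upper bound in Theorem 4.2.* Each local phase fits in one round, so a sampled client can perform it. Let one global unit be a round in which each client evaluates $\lfloor T/2\rfloor\ge T/3$ records at both points. A valid profile is given by

$$\sqrt{\omega(r)}=\frac{\min\{2\zeta,\tau r\}}{\sqrt M}+\frac{\sqrt3\min\{2\sigma,Lr\}}{\sqr{MT}}\Big|_{\sqr{MT}:=\sqrt{MT}}.$$

Since $A$ is additive in $\sqrt\omega$, Lemma A.1 gives $A^2\lesssim K\eta\,(\zeta\tau/M+\sigma L/(MT))$. Also $PK\eta\lesssim D_F/\alpha$. The global tracker and the estimate $g$ thus take

$$O\Big(P+\frac{D_F}{\alpha^3}\Big(\frac{\zeta\tau}M+\frac{\sigma L}{MT}\Big)+\frac{\zeta^2}{M\alpha^2}+\frac{\sigma^2}{MT\alpha^2}\Big)$$

rounds. The accuracy proof is unchanged. □

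### A.2 A HARD FUNCTION IN LOW DIMENSION

Let $J=2^I\ge2$, and fix unit vectors $u_1,\dots,u_J\in\mathbb R^k$, called *keys*. Split $x\in\mathbb R^{(2I+1)k}$ into *registers* in $\mathbb R^k$. There are two registers $w_{i,1},w_{i,2}$ at each level $0\le i<I$, and one register $w_{I,1}$ at level $I$.

A register of level $i$ has *scale* $\rho_i=2^i/(i+1)^2$. For a register $w$ of scale $\rho$, we write $y=w/\rho$ for its normalized value. The point $x$ *hits* key $j$ if $\|y-u_j\|\le1/2$ for some register.

**Lemma A.2.** There is a smooth function $H(x;v)$, affine in the *hints* $v=(v_1,\dots,v_J)\in(\mathbb R^k)^J$, with the following properties. Here $H(x):=H(x;u)$.

(a) $H(0)-\inf H\lesssim J$, $\|\nabla H\|\lesssim I^3$ and $\|\nabla^2H\|\lesssim1$.

(b) The gradient and Hessian of $H(\cdot;v)-H$ have norm $O(\max_j\|v_j-u_j\|)$.

(c) If $x$ does not hit key $J$, then $\|\nabla H(x)\|\ge1/12$.

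(d) For each $j$, there is a function $H^j(\cdot;v)$ determined by $u_1,\dots,u_{j-1}$ and $v_1,\dots,v_j$. It agrees with $H(\cdot;v)$ near every point that hits none of the keys $j,\dots,J$.

*Proof.* **The tree.** Every node has a label $(w,j)$, consisting of a register and a key index. Internal nodes are *tests*, with a fail child and a pass child. For a dyadic interval $\mathcal I\subseteq[J]$ of length $2^i$ and a register $w$ of level $i$, define a tree $\mathcal T(\mathcal I,w)$ as follows.

If $\mathcal I=\{j\}$, the tree is a single *hint leaf* $(w,j)$. Otherwise let $\mathcal I_1,\mathcal I_2$ be the halves of $\mathcal I$, with largest elements $j_1<j_2$.

- The root is the test $(w_{i-1,1},j_1)$. Its fail child is $\mathcal T(\mathcal I_1,w_{i-1,1})$.
- Its pass child is the test $(w_{i-1,2},j_2)$. The fail child of this test is $\mathcal T(\mathcal I_2,w_{i-1,2})$.
- The pass child of the second test is a *copy leaf* $(w,j_2)$.

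We use the tree $\mathcal T([J],w_{I,1})$. The recursion gives three facts.

**(T1)** No register is tested twice on a root-to-leaf path.

**(T2)** Below a test $(w,j)$, exactly one leaf has register $w$. That leaf has label $(w,j)$ and lies under the fail child. Every leaf except the final leaf $(w_{I,1},J)$ arises in this way.

**(T3)** A copy leaf of index $j$ lies under the pass child of a test of index $j$. A hint leaf of index $j\ge2$ lies under the pass child of a test of index $j-1$.

For the last assertion, consider the smallest dyadic interval containing $j-1$ and $j$.

**The function.** Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Set

$$\phi(y)=1-\psi(\|y\|^2-2),\qquad\theta(s)=\psi(16s-2),\qquad W(s)=\int_0^s\big(1-\psi(16t-3)\big)\,dt.$$

Thus $\theta$ rises from $0$ to $1$ on $[1/8,3/16]$. We have $W'=1$ on $[0,3/16]$, and $W$ is constant on $[1/4,\infty)$.

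Assign a function $H_\nu$ and a height $h_\nu$ to each node $\nu$. For a leaf $(w,j)$, put

$$H_\nu=\rho\big(2-\phi(y)\langle u_j,y\rangle\big),\qquad h_\nu=4\rho.$$

For a test $(w,j)$, put $s=\|y-u_j\|^2$ and

$$H_\nu=\theta(s)(H_{\rm fail}+h_{\rm pass})+(1-\theta(s))H_{\rm pass}+\rho W(s),\qquad h_\nu=h_{\rm fail}+h_{\rm pass}+\rho.\tag{A.1}$$

By induction, $0\le H_\nu\le h_\nu$. The partial derivative of (A.1) in $s$ therefore satisfies

$$\theta'(s)(H_{\rm fail}+h_{\rm pass}-H_{\rm pass})+\rho W'(s)\ge\rho W'(s)\ge0.\tag{A.2}$$

Let $c_0$ be a numerical bound on the gradient norm of every leaf function. Define

$$H(x)=H_{\rm root}(x)+\sum_{\text{registers}}\rho\,\Psi(\|y\|),\qquad\Psi(t)=(c_0+1)\int_0^t\psi\big(16(r^2-1)\big)\,dr.$$

To obtain $H(x;v)$, replace $u_j$ by $v_j$ in the hint leaves only. The result is affine in $v$.

**Proof of (a).** The height $h_i$ of a tree with $2^i$ keys satisfies $h_i=2h_{i-1}+4\rho_i+2\rho_{i-1}$. Since $\sum_i\rho_i2^{-i}<\infty$, we have $h_i\lesssim2^i$. This bounds $H(0)$, and $H\ge0$ everywhere.

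At a test of scale $\rho$, the gradient and Hessian of $\theta(s)$ have norms $O(1/\rho)$ and $O(1/\rho^2)$. Consider two functions whose values, gradients and Hessians are bounded by $m_0,m_1,m_2$. Their convex combination with weight $\theta(s)$ has gradient and Hessian bounded by

$$m_1+O(m_0/\rho)\qquad\text{and}\qquad m_2+O(m_1/\rho+m_0/\rho^2).\tag{A.3}$$

The term $\rho W(s)$ adds $O(1)$ and $O(1/\rho)$, respectively.

At level $i$ we have $m_0\lesssim2^i$, and a path has at most two tests per level. A test of level $i$ thus adds $O((i+1)^2)$ to the gradient bound, which is then $O((i+1)^3)$. It adds $O((i+1)^52^{-i})$ to the Hessian bound, and these increments are summable. Leaves have bounded gradients and Hessians, since $\rho_i\ge4/9$. The $\Psi$ terms together have gradient norm $O(\sqrt I)$ and a bounded block-diagonal Hessian.

**Proof of (b).** Let $\beta=\max_j\|v_j-u_j\|$. At hint leaves, which have scale one, the difference and its first two derivatives are $O(\beta)$. At copy leaves the difference is zero. At tests it is a convex combination of the children's differences. Apply (A.3) with $m_0\lesssim\beta$, and use $\sum_i(\rho_i^{-1}+\rho_i^{-2})<\infty$.

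**Proof of (c).** First suppose some register has $\|y\|^2\ge17/16$. Differentiate in that register in the direction $y/\|y\|$. The corresponding $\Psi$ term has derivative $c_0+1$. Every quantity $s$ is nondecreasing in this direction, because $\langle y-u_j,y\rangle\ge0$. By (A.2) and induction up the tree, every $H_\nu$ has derivative at least $-c_0$. So $\|\nabla H(x)\|\ge1$.

Now suppose all registers have $\|y\|^2<17/16$. Walk down from the root. At a test, move to the pass child if $s<1/8$, move to the fail child if $s>3/16$, and otherwise stop. Let $\nu$, with label $(w,j)$, be the last node reached. Near $x$, the function $H_{\rm root}$ equals $H_\nu$, plus a constant, plus the terms $\rho W(s)$ of the ancestors of $\nu$.

By (T3), $\nu$ is not the final leaf, since $x$ does not hit key $J$. By (T1), (T2) and (A.2),

$$\nabla_wH(x)=\kappa_1(y-u_j)+\kappa_2y-\kappa_3u_j,\qquad\kappa_1,\kappa_2,\kappa_3\ge0.$$

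The three terms come from the test $(w,j)$, the function $\Psi$, and the leaf $(w,j)$. Write $s=\|y-u_j\|^2$. If $\nu$ is a test, then $s\in[1/8,3/16]$ and $\kappa_1\ge2$. If $\nu$ is a leaf, then $s>3/16$ and $\kappa_3=1$.

We have $\kappa_2\langle y,y-u_j\rangle\ge0$, because $\kappa_2=0$ unless $\|y\|>1$. Moreover,

$$\langle-u_j,y-u_j\rangle=\tfrac12\big(s+1-\|y\|^2\big)\ge\tfrac12\big(s-\tfrac1{16}\big)\ge s/4.$$

In both cases $\langle\nabla_wH(x),y-u_j\rangle\ge s/4$. Hence $\|\nabla H(x)\|\ge\sqrt s/4\ge1/12$.

**Proof of (d).** Near such a point, every test of index at least $j$ has $s>1/4$. Its function equals that of its fail child plus a fixed constant. Define $H^j$ by making this replacement at all those tests. By (T3), the remaining copy leaves have indices below $j$, and the remaining hint leaves have indices at most $j$. □

### A.3 HIDING THE KEYS

From now on, keys are independent and uniform on $\{\pm k^{-1/2}\}^k$. We hide them in weakly biased samples, a standard device in stochastic lower bounds (Agarwal et al., 2012).

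**Lemma A.3.** Let $u$ be a random key. Suppose $y$ is computed from finitely many observations $o_t=\vartheta_t+\xi_t$, where the $\xi_t$ are independent standard Gaussian vectors. Suppose $\vartheta_t$ is a function of $u$ and the earlier observations, and that always $\sum_t\|\vartheta_t\|^2\le k/16$. Then $\mathbb P[\|y-u\|\le1/2]\le e^{-k/32}$.

*Proof.* For fixed $y$, each coordinate with $u_ly_l\le0$ contributes at least $1/k$ to $\|y-u\|^2$. Hoeffding's inequality gives $\mathbb P[\|y-u\|\le1/2]\le e^{-k/8}$. The same bound holds under the law $\mathbb P_0$ in which the observations are pure noise, independent of $u$.

The likelihood ratio is $Z=\exp\sum_t(\langle\vartheta_t,o_t\rangle-\|\vartheta_t\|^2/2)$. Under $\mathbb P_0$, the variable $Z^2\exp(-\sum_t\|\vartheta_t\|^2)$ is the final value of a mean-one martingale. Thus $\mathbb E_0Z^2\le e^{k/16}$. Cauchy–Schwarz finishes the proof. □

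Our instances are built from *tables*, whose *rows* are functions. Each record is a copy of a row, and a call *touches* that row. The assignment of rows to records is specified in Appendix A.4.

We organize calls into layers, as in Woodworth et al. (2018; 2021). A *$(J,q)$-staging* assigns a fixed stage in $[J]$ to every call and to the output, subject to two conditions.

1. A call visible to another call, or to the output, does not have a later stage.
2. Whatever the answers, the calls visible to a given call or output within its own stage touch at most $q$ rows in total, and at most half of any table.

**Proposition A.4.** There is a numerical constant $C_1\ge2$ with the following property. Let $S\ge C_1$. Let $Q\ge S$ exceed both the number of calls and the number of rows, and let $d\ge C\log S\log Q$. Suppose an algorithm has a $(J,q)$-staging, and that one of the following holds:

(i) $0<\Lambda\le L$ and $C_1J\sqrt{1+q}\le D_F\Lambda/\alpha^2$;

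(ii) $J=1$.

Then the tables can be filled so that they all have the same average $F$, the algorithm has $\mathbb E\|\nabla F(\widehat x)\|^2>\alpha^2$, and every row $f$ satisfies

$$F(0)-\inf F\le D_F,\qquad\|\nabla F\|\le C_1\alpha\log^3S,\qquad\|\nabla f-\nabla F\|^2\le C_1q\alpha^2.$$

In case (i), both $f$ and $f-F$ are $\Lambda$-smooth. In case (ii), $f$ is $L$-smooth and $f-F$ is linear.

*Proof.* Put $k=\lfloor d/(2\log_2S+1)\rfloor$, which is at least a large constant times $\log Q$. Our functions ignore unused coordinates.

**Case (i): the instance.** Round $J$ up to a power of two that is at least $2$. This at most doubles $J$, and afterwards $J\le S$. Independently for each key $j$ and each table with $n'$ rows, draw standard Gaussian vectors $\gamma_1,\dots,\gamma_{n'}\in\mathbb R^k$, with average $\bar\gamma$. Give row $i$ the hint

$$v_{j,i}=u_j+\varsigma(\gamma_i-\bar\gamma),\qquad\varsigma^2=128q/k.$$

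Let $a'=24\alpha$ and $\ell=c_1a'\sqrt{1+q}/\Lambda$, where $c_1$ is a large numerical constant. A row with hints $v$ is the function $a'\ell H(x/\ell;v)$. The hints in each table average exactly to the keys. So every table averages to $F(x)=a'\ell H(x/\ell)$.

By Gaussian concentration, all hints satisfy $\|v_{j,i}-u_j\|\le2\varsigma\sqrt k\le23\sqrt q$, except with probability $Q^2e^{-k/2}\le1/4$. On this event, Lemma A.2(a,b) gives the gradient and smoothness bounds. The gap is $O(a'\ell J)$, which is at most $D_F$ if $C_1$ is large.

**A modified run.** Answer every call of stage $j$ using $H^j$ in place of $H$. Consider a call or output of stage $j$, at a point $x$. For $l>j$, this point is independent of $u_l$. Each register of $x/\ell$ therefore hits key $l$ with probability at most $e^{-k/8}$.

For key $j$, condition on the algorithm's randomness, the assignment of rows, and all keys and hints of index below $j$. This fixes all earlier stages. The point $x$ is then computed by adaptively reading at most $q$ hints for key $j$, and at most half of those in any table.

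Suppose $t\le n'/2-1$ hints of a table have been read, with sum $\Sigma$. Given $u_j$, an unread hint of that table has law

$$N\Big(\frac{n'u_j-\Sigma}{n'-t},\ \varsigma^2\Big(1-\frac1{n'-t}\Big)\mathbf I\Big).$$

After subtracting a known vector and rescaling, it is an observation $\vartheta+\xi$ with $\|\vartheta\|^2\le8/\varsigma^2=k/(16q)$. If $q=0$, there are no observations. By Lemma A.3, each register hits key $j$ with probability at most $e^{-k/32}$.

Take a union bound over points, registers and keys. Except with probability $O(Q^3e^{-k/32})\le1/4$, no point of any stage $j$ hits a key of index at least $j$. On this event, Lemma A.2(d) and induction over calls show that the modified run equals the true run. Lemma A.2(c) then gives $\|\nabla F(\widehat x)\|\ge a'/12=2\alpha$.

Both good events hold with probability at least $1/2$. So some fixed keys and hints satisfy all the bounds and give $\|\nabla F(\widehat x)\|\ge2\alpha$ with probability at least $1/2$.

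**Case (ii).** Draw one key $u$ and its hints in the same way, and put $\ell=2a'/L$. A row with hint $v$ is

$$2a'\ell\sqrt{1+\|x/\ell\|^2}-a'\langle v,x\rangle.$$

It is $L$-smooth, and $F$ has gap at most $a'\ell\le D_F$ and gradient norm at most $3a'$. Moreover $\nabla F(\widehat x)=a'(y-u)$, where $y$ is a fixed function of $\widehat x$. The argument above gives $\|y-u\|>1/2$ except with probability $e^{-k/32}$. We conclude as before. □

### A.4 PROOF OF THE LOWER BOUNDS

*Proof of the lower bound in Theorem 4.1.* Suppose an algorithm succeeds in $R$ rounds. We may assume $R\le\mathcal R$. Then $\log Q\lesssim\log\mathcal N$ in each application of Proposition A.4 below.

**Heterogeneity.** Use one table with $M\ge2$ rows, and let all records of client $m$ equal row $m$. Make each round a stage, and give the output its own stage. This is an $(R+1,1)$-staging. With $\Lambda=\tau/2$, the instance is admissible because $\zeta^2\ge C_1\alpha^2$. Condition (i) must therefore fail, which gives $R\gtrsim D_F\tau/\alpha^2$.

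For the other terms, give each client its own table with $n$ rows. If $n=\infty$, instead draw all records uniformly from one table with $\lceil2V\rceil$ rows. We always choose $q\le\sigma^2/(C_1\alpha^2)\le V$. Thus Assumption 2.2 holds, and so does the half-table condition in the streaming case. All clients have $F_m=F$, and we take $\Lambda=L$.

**Local noise.** Put

$$q=\big\lfloor\min\{T-1,\ n/2,\ \sigma^2/(C_1\alpha^2)\}\big\rfloor,$$

so that $1+q\gtrsim B_{\rm loc}$. Split each round into stages of at most $q+1$ consecutive calls per client, and give the output its own stage. Within its stage, a call sees at most $q$ calls, all from the same client. The number of stages is

$$J=R\lceil T/(q+1)\rceil+1\le3RT/(q+1).$$

Since condition (i) fails, $R\gtrsim S\sqrt{1+q}/T\gtrsim S\sqrt{B_{\rm loc}}/T$.

**Total work.** Put $p=\lfloor\min\{n/(2T),\sigma^2/(C_1\alpha^2MT)\}\rfloor$. If $p=0$, then $B_{\rm all}\lesssim MT$ and hence $B_{\rm all}\lesssim MB_{\rm loc}$. The total work term is then $O(1+S\sqrt{B_{\rm loc}}/T)$, which is already covered.

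If $p\ge1$, let $q=MTp\asymp B_{\rm all}$. If $R\le p$, all calls and the output form a $(1,q)$-staging, contradicting case (ii). So $R>p\asymp B_{\rm all}/(MT)$. Now make each block of $p$ rounds a stage, with one further stage for the output. Then $J\le3R/p$, and the failure of condition (i) gives

$$R\gtrsim\frac{Sp}{\sqrt q}=\frac{S\sqrt q}{MT}\asymp\frac{S\sqrt{B_{\rm all}}}{MT}.\qquad\square$$

*Proof of the lower bound in Theorem 4.2.* We may assume that $R$ is at most the claimed bound, so that $\log Q\lesssim\log(\mathcal N\zeta/\alpha)$. The streaming instances above have identically distributed clients. They give the local noise and total work terms unchanged.

For the remaining terms, use one table with $\lceil2\zeta^2/\alpha^2\rceil$ rows. A client is a uniformly random row, and all its records equal that row. Taking rounds as stages, with $q=1$ and $\Lambda=\tau/2$, gives $R\gtrsim D_F\tau/\alpha^2$.

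Put $p=\lfloor\zeta^2/(C_1\alpha^2M)\rfloor$. If $p=0$, both new terms are $O(1+D_F\tau/\alpha^2)$. Otherwise, a block of $p$ rounds touches at most $q=Mp\asymp\zeta^2/\alpha^2$ rows. Case (ii), in which every $F_m-F$ is linear, gives $R>p\asymp\zeta^2/(M\alpha^2)$. Case (i), with $J\le3R/p$ and $\Lambda=\tau/2$, gives

$$R\gtrsim\frac{D_F\tau}{\alpha^2}\cdot\frac p{\sqrt q}\asymp\frac{D_F\tau\zeta}{M\alpha^3}.\qquad\square$$

### A.5 PROOF OF THE PRIVATE GUARANTEES

*Proof of Theorem 4.3(i).* Apply the lower bound of Theorem 4.1 with $\sigma=\zeta=G/2$. This changes $\mathcal R$ by a constant factor. By Proposition A.4, each row has gradient norm at most $C_1\alpha\log^3S+G/2\le G$. Hence $R\gtrsim\mathcal R$ for $G$-Lipschitz losses.

For the second bound, assume $R\le S$. Use the instance of Proposition A.4(i) with $\Lambda=L$ and noiseless hints $v=u$. It is admissible whenever $C_1J\le S$. Put $q'=\lfloor\min\{T-1,\mu\sqrt k/4\}\rfloor$. Split each round into stages of at most $q'+1$ calls per client, and give the output its own stage. Then $J\le3RT/(q'+1)$.

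Consider a call of stage $j$ in the modified run. Condition on the earlier keys and everything observed in earlier stages. The call depends on $u_j$ only through noisy sums completed earlier in its own stage.

Suppose the $t$-th such sum includes $q_t$ calls of stage $j$, so that $\sum_tq_t\le q'$. At most $q_t$ of its summands depend on $u_j$, and the others are known. Subtract the known summands and divide by $\mu$. This gives observations as in Lemma A.3, with

$$\sum_t\|\vartheta_t\|^2\le\sum_tq_t^2/\mu^2\le(q')^2/\mu^2\le k/16.$$

The rest of the proof of Proposition A.4 applies unchanged. Success therefore requires $C_1J>S$, that is, $R\gtrsim S(q'+1)/T$. Since $k\asymp d/\log S$, the claim follows. □

For part (ii), we use the following facts about Rényi differential privacy (RDP).

**Lemma A.5 (Mironov, 2017; Bun et al., 2018).** At a fixed order $\lambda>1$, RDP parameters add under adaptive composition. Also, $(\lambda,\epsilon')$-RDP implies $(\epsilon'+\log(1/\delta)/(\lambda-1),\delta)$-DP.

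Suppose a mechanism samples $b\le n/10$ of $n$ records without replacement, sums one vector of norm at most one per record, and adds $N(0,\mu^2\mathbf I)$ with $\mu^2\ge20$. Then it is $(\lambda,26\lambda b^2/(n^2\mu^2))$-RDP for $1<\lambda<\mu^2\log(n/b)/8$.

*Proof of Theorem 4.3(ii).* **The variant.** Run Algorithm 1 with its parameters for $n=\infty$, and with $a$ equal to a sufficiently small constant times $\alpha$. Since $n\ge V$, this changes the round bound only by a constant factor.

Whenever a client would average $b$ random gradient differences at distance at most $r$, it does the following.

- It increases $b$, if necessary, to $\lceil\mu\sqrt{d\log S}\,Lr/a\rceil$.
- Let $b^*=\lceil\mu^2d\rceil$. It draws one batch of size $b$ if $b\le b^*$. Otherwise it draws $\lceil b/b^*\rceil$ independent batches of size $b^*$. Each batch is sampled without replacement.
- It adds $N(0,\kappa^2\mu^2\mathbf I)$ to each batch sum, where $\kappa=\min\{2G,Lr\}$ bounds the summands. It returns the overall average.

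The initial gradient is treated in the same way, with $\kappa=G$ and $b\ge\mu\sqrt d\,G/a$. All iterates and messages are functions of the noisy sums, so the local steps are $\mu$-noisy.

**Accuracy.** Each average uses at most $2b$ records. It is unbiased and has variance at most $\kappa^2(2/b+\mu^2d/b^2)$. The first part is at most twice the variance allowed in Section 3. The second part is at most $a^2/\log S$ for a difference, and at most $a^2$ for the initial gradient. Each tracker value combines $O(\log S)$ estimates. Hence $\mathbb E\xi_{p,t}^2\lesssim a^2$, and Appendix A.1 gives accuracy $\alpha$.

**Rounds.** At each of the $O(\log S)$ scales of either tracker, the distance bounds $r$ sum to at most $PK\eta$ over the whole run. So the sum of $Lr/a$ over all requests is $O(S\log S)$. Enlarging these batches adds $O(S\mu\sqrt d\log^{3/2}S)$ sequential calls. The initial batch adds $O(S\mu\sqrt d)$ calls, since $G/\alpha\le S$.

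There are $O(P)$ global requests and local phases, and each may now span several rounds. The total is $R\lesssim\mathcal R_{\rm DP}$.

**Privacy.** Put $\lambda=1+2\log(1/\delta)/\epsilon\le\mu^2/20$, and fix a client. Its batch sizes $b_t$ are fixed in advance, with $b_t\le2\mu^2d$ and $\sum_tb_t\le RT$. The assumption on $n$ gives

$$\sum_tb_t^2\le2\mu^2dRT\le\epsilon n^2/100.$$

In particular, every $b_t\le n/10$. By Lemma A.5, the client's noisy sums have total RDP parameter at most $1.3\sum_tb_t^2/n^2\le\epsilon/2$ at order $\lambda$. The transcript depends on that client's records only through these sums. The conversion in Lemma A.5 now gives $(\epsilon,\delta)$-DP. □
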